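# The deterministic phase of the generalized Kesten algorithm: exact speed and square-root acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Kesten algorithm the step may grow as well as shrink, in order to shorten the initial, nearly deterministic, part of the run. We determine how long this part lasts for the gradient of a quadratic with condition number $\kappa$.

If the sequence of available steps is fine enough, the inverse step never settles. It sweeps back and forth across the spectrum, and the iterates contract faster than under the best constant step. For steps proportional to $1/s$ the gain is a factor of about $\frac12\log\kappa$, and no other power of $s$ has an unbounded gain.

For another explicit step function the phase lasts $O(\sqrt\kappa\log|x_0|)$ iterations instead of order $\kappa\log|x_0|$. Almost sure convergence is preserved.

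## 1 Introduction and problem statement

We study the algorithm of Cruz [1],

$$x_t=x_{t-1}-\gamma(s_{t-1})\,y_t,\qquad t\ge1,\tag{1}$$

$$s_t=\big(s_{t-1}+u(-y_t^\top y_{t-1})\big)^+,\qquad t\ge2.\tag{2}$$

Here

- $y_t=\varphi(x_{t-1})+\xi_t$ is a measurement of a field $\varphi:\mathbb R^n\to\mathbb R^n$, with error $\xi_t$;
- $\gamma$ is a decreasing step function;
- $u$ is bounded and nondecreasing, and may be negative, so the counter $s_t$ can go down.

The algorithm extends those of Kesten [2], Delyon and Juditsky [3], and Plakhov and Cruz [4]. Its stated purpose is to reach sooner the region where the noise matters. The theorems of [1] give almost sure convergence and asymptotic normality, and do not measure this time. We ask: *how fast does the algorithm get there, and can it do better than find the best constant step?*

**Assumption A1.** $\varphi(x)=Hx$, where $H$ is symmetric with extreme eigenvalues $0<\mu<L$, of any multiplicity. We put $\kappa=L/\mu$ and $\bar\lambda=(\mu+L)/2$, and write $P_\lambda$ for the spectral projections. We fix $0<\eta<(L-\mu)/2$ such that all other eigenvalues lie in $J=[\mu+\eta,L-\eta]$.

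**Assumptions A2**

1. For some $\theta\ge0$, $u(v)=1$ if $v\ge-\theta$, and $u(v)=-1$ otherwise.
2. $\gamma(s)=1/\beta(s)$, where $S(\beta(s))=(s+1)/N$. Here $N$ is a large real parameter, and $S$ is one of the functions

$$S(z)=z^\nu\quad(\nu>0),\qquad\qquad S(z)=(z/\ell)^{1/2}+3(z/\ell)^{3/2}\quad(\ell>0).\tag{3}$$

The first choice gives $\gamma(s)=(N/(s+1))^{1/\nu}$. We call the second the *mixed profile*. Its steps decrease first like $s^{-2}$ and later like $s^{-2/3}$.

Put $m=S'$ and

$$\psi(z)=\log\Big|\frac{z-\mu}{L-z}\Big|,\qquad \Psi(b)=\int_{\bar\lambda}^b\psi(z)m(z)\,dz,\qquad W=\min\{\Psi(\mu),\Psi(L)\}.$$

The function $\Psi$ decreases up to $\bar\lambda$ and increases afterwards. So $\{\Psi\le W\}$ is an interval $[a_*,b_*]\subset[\mu,L]$. Define the *exponent*

$$r=-\frac1{S(b_*)-S(a_*)}\int_{a_*}^{b_*}\log\Big(1-\frac\mu z\Big)\,m(z)\,dz.\tag{4}$$

**Assumption A3.** For a fixed $b_0\in(a_*,b_*)$, $s_0=s_1=\lfloor NS(b_0)\rfloor$. Moreover $|P_\mu x_0|,|P_Lx_0|\ge e^{-\sqrt N}|x_0|>0$.

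**Assumption A4.** For every integer $k\ge0$, the numbers $|\beta(k)-\mu|$, $|\beta(k)-L|$ and $|\beta(k)+\beta(k+1)-\mu-L|$ are at least $N^{-4}$.

**Comment 1.** A4 excludes resonances, such as a step that removes an extreme component exactly. It fails only for a set of $N$ of finite Lebesgue measure. Indeed, for $N\in[M,M+1]$ only $O(M)$ values of $k$ matter. For these, $\partial\beta(k)/\partial N\le-c/M$, so each excludes a set of measure $O(M^{-3})$.

**Theorem 1.** *There are $N_0$ and $C$, depending only on $\mu,L,\eta,S,b_0$ and not on the dimension, with the following property. Suppose A1–A4 hold and $N\ge N_0$. Let $\xi_t$ be any vectors such that $|\xi_{t+1}|+\sqrt\theta\le e^{-N^2}|x_t|$ for $0\le t<T$. Then*

$$\Big|\log\frac{|x_t|}{|x_0|}+rt\Big|\le C\Big(N^2+t\,\frac{\log^2N}{N}\Big),\qquad 0\le t\le T.\tag{5}$$

The best constant step has exponent $r_0=\log\frac{\kappa+1}{\kappa-1}\sim2/\kappa$.

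**Theorem 2.**

*(a) For every profile in (3), $r>r_0$.*

*(b) If $\gamma(s)=N/(s+1)$, then $[a_*,b_*]=[\mu,L]$ and*

$$e^{-r}=\frac{\kappa-1}{\kappa^{\kappa/(\kappa-1)}},\qquad\text{so that}\quad r\sim\frac{\log\kappa}{\kappa}\quad\text{as }\kappa\to\infty.$$

*(c) If $S(z)=z^\nu$ with $\nu\ne1$, then $r=O(1/\kappa)$ as $\kappa\to\infty$.*

*(d) For the mixed profile with $\ell\le L$, we have $a_*=\mu$ and*

$$r\ge\frac{\ell}{10L}\cdot\frac1{\sqrt\kappa}.$$

The stochastic result needs one more assumption.

**Assumption A5.** The $\xi_t$ are i.i.d., with mean zero and finite variance, and $\mathrm P(|\xi_1|<\delta)>0$ for all $\delta>0$. Also $\theta>0$ and $\mathrm P(\xi_1^\top\xi_2<\theta)>1/2$.

The last inequality is the condition $\mathrm E_0>0$ of [1]. It holds for any noise once $\theta$ is large.

**Theorem 3.** *Suppose A1, A2 and A5 hold, with $S(z)=z^\nu$, $1\le\nu<2$, or with the mixed profile. There are $N_0$ and $C$, with the same dependence as in Theorem 1, such that for $N\ge N_0$:*

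*(a) For every $x_0$ and every integer $s_0=s_1\ge0$, $x_t\to0$ almost surely.*

*(b) Suppose A4 holds, and let $\tau_R=\inf\{t:|x_t|\le R\}$ with $R$ fixed and sufficiently large. As $|x_0|\to\infty$ subject to A3,*

$$\mathrm P\Big(\Big|\frac{\tau_R}{\log|x_0|}-\frac1r\Big|\le C\,\frac{\log^2N}{N}\Big)\to1.$$

For example, take the mixed profile with $2\mu<\ell\le L$, $b_0=\ell/2$ and $N$ large. Then $\tau_R\le11(L/\ell)\sqrt\kappa\log|x_0|$ with probability tending to one.

**Comment 2.** Assumption B3.1(d) of [1] forces $\gamma(0)\le2/L$. Without noise, the exponent is then at most $(2+o(1))/\kappa$. Kesten's original steps are monotone and so converge. They cannot beat $r_0$ unless a step removes an extreme component exactly. The acceleration therefore needs both long steps and a counter that can decrease.

**Comment 3.** The order $\kappa^{-1/2}$ is optimal for first-order methods in high dimension [5]. Step sizes alone attain it with the Chebyshev steps of Young [6] and with arcsine-distributed inverse steps [7, 8]. The closest result is that of Pronzato and Zhigljavsky [7]. These methods use both ends of the spectrum, known or estimated. Their steps stay bounded below, so they do not converge under persistent noise. Algorithm (1), (2) adapts through one bit per iteration, estimates no eigenvalue, and does converge.

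Among other feedback rules, hypergradient descent has regret guarantees relative to comparison steps [9], and the rule of [10] seeks the best constant step. I know of no earlier bound better than $r_0$ for a rule of Kesten's type.

**Comment 4.** The results are asymptotic. The threshold $N_0$ depends on the spectrum through $\mu,L,\eta$. The full speed is established after $O(N^2)$ steps, and within a sweep $|x_t|$ may vary by a factor $e^{O(N)}$. No claim of practical efficiency is made.

Theorem 1 also gives the local rate for a nonlinear field $\varphi(x)=Hx+o(|x|)$, without noise and with $\theta=0$. Put $\xi_{t+1}=\varphi(x_t)-Hx_t$, take $x_0$ small, and use induction on $T$.

## 2 Proof of the contraction estimate

We show that only the two extreme eigenvalues influence the counter, and that they make the inverse step swing in the potential well $\Psi$. The delay in (1), (2) widens each swing until it reaches an end of the spectrum. Reduction to two eigenvalues goes back to Akaike's study of steepest descent [11]. Logarithmic potentials of step distributions are used in [7, 8], and an oscillator of a similar kind appears in [12].

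In this section $N$ is large, and constants depend only on $\mu,L,\eta,S,b_0$. We may take $T=\infty$: for $t\ge T$, set $\xi_{t+1}=0$ and use $\theta=0$ in the test on $y_{t+2}^\top y_{t+1}$. This changes nothing up to time $T$.

Write $\beta_t=\beta(s_t)$, $v_t=s_{t+1}-s_t$ and $p_t(\lambda)=|P_\lambda Hx_t|$. Let $p_t^+$ and $p_t^-$ be the larger and the smaller of $p_t(\mu)$ and $p_t(L)$. Let $p_t^\circ$ be the norm of the remaining part of $Hx_t$, and put $q_t=p_t^\circ/p_t^+$. We call the values of the counter *sites*.

While $\beta_t\ge\mu/2$,

$$y_{t+2}^\top y_{t+1}-\theta=\sum_\lambda(1-\lambda/\beta_t)\,p_t(\lambda)^2+O(e^{-N^2}|x_t|^2).\tag{6}$$

By A4 this gives

$$\beta_t<\mu\ \Rightarrow\ v_{t+1}=1,\qquad\qquad\beta_t>L\ \Rightarrow\ v_{t+1}=-1.\tag{7}$$

The second implication needs $x_t\ne0$, which Lemma 3 provides at all the times considered. By (7), the counter visits at most two sites beyond each end of $[\mu,L]$. It is thus confined to $O(N)$ sites, on which consecutive values of $\beta$ differ by between $c/N$ and $C/N$.

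Define

$$G_{a,b}(\lambda)=\int_a^b\log|1-\lambda/z|\,m(z)\,dz,\qquad g_{t',t}(\lambda)=\sum_{i=t'}^{t-1}\log|1-\lambda/\beta_i|.$$

**Lemma 1.** *If $\mu\le a<b\le L$ and $\mu<\lambda<L$, then $G_{a,b}(\lambda)<\max\{G_{a,b}(\mu),G_{a,b}(L)\}$.*

*Proof.* The function $G=G_{a,b}$ is continuous. It decreases strictly on $(0,a]$ and increases strictly on $[b,\infty)$. On $(a,b)$,

$$G'(\lambda)=\mathrm{p.v.}\int_a^b\frac{m(z)}{\lambda-z}\,dz.$$

It suffices to show that this has the sign of a strictly increasing function.

For $S(z)=z^\nu$,

$$G'(\lambda)=\nu\lambda^{\nu-1}\,\mathrm{p.v.}\int_{a/\lambda}^{b/\lambda}\frac{w^{\nu-1}}{1-w}\,dw.$$

Increasing $\lambda$ adds a positive piece to the integral and removes a negative one.

For the mixed profile we scale to $\ell=1$, so that $m(z)=(1+9z)/(2\sqrt z)$. Then

$$G'(\lambda)=\frac{1+9\lambda}{\sqrt\lambda}\operatorname{artanh}\sqrt{\frac\lambda b}-\frac{1+9\lambda}{\sqrt\lambda}\operatorname{artanh}\sqrt{\frac a\lambda}-9(\sqrt b-\sqrt a).$$

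The first product is a power series in $\lambda$ and the second is a power series in $1/\lambda$. Both have positive coefficients, so $G'$ increases strictly. ∎

Call a time interval *straight* if the counter is strictly monotone on it after at most $N^{2/3}$ steps are removed from each end. Its length is $O(N)$.

**Lemma 2.** *(a) Let the counter be strictly monotone on $[t',t]$, and let $a\le b$ be the numbers $\beta_{t'},\beta_t$ in order. Then $g_{t',t}(\lambda)\le NG_{a,b}(\lambda)+C\log N$ on $[\mu,L]$. For $\lambda=\mu,L$ we have $g_{t',t}(\lambda)=NG_{a,b}(\lambda)+O(\log N)$.*

*(b) There is $c_1>0$ such that on every straight interval*

$$\sup_{\lambda\in J}g_{t',t}(\lambda)\le\max\{g_{t',t}(\mu),g_{t',t}(L)\}-2c_1(t-t').$$

*Proof.* (a) For real $k$, the function $f(k)=\log|1-\lambda/\beta(k)|$ is bounded above and monotone on each side of its singularity. So $\tilde f=\max\{f,-5\log N\}$ has supremum norm and variation $O(\log N)$. Its sum and its integral therefore differ by $O(\log N)$. Also $\int(\tilde f-f)\,dk=O(1)$ and $dk=Nm(\beta)\,d\beta$. For $\lambda=\mu,L$, A4 gives $f=\tilde f$ at the integers.

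(b) Choose $\alpha>0$ so that $\beta$ moves by at most $\eta/4$ in $\alpha N$ steps. Suppose first that $t-t'\le\alpha N$, and let $\lambda'\in\{\mu,L\}$ be the farther from $\beta_{t'}$. For $\lambda\in J$ we have $|\lambda-\beta_i|\le|\lambda'-\beta_i|-\eta/2$ throughout. The claim then holds term by term.

Otherwise, discard $O(N^{2/3})$ steps to leave a monotone run over some $[a,b]\subset[\mu,L]$ with $b-a\ge c$. Each discarded term is at most $C$, and for $\lambda=\mu,L$ it is at least $-C\log N$. By compactness, the gap in Lemma 1 is bounded below for such $a,b$ and $\lambda\in J$. So (a) gives a gap of at least $cN$, while $t-t'\le CN$. ∎

**Lemma 3.** *Suppose $p_{t'}^-\ge e^{-2\sqrt N}|x_{t'}|>0$ and $t'\le t\le t'+N^{3/2}$. Then*

$$\log p_{t+1}(\lambda)=\log p_t(\lambda)+\log|1-\lambda/\beta_t|+O(e^{-N}),\qquad\lambda=\mu,L.\tag{8}$$

*If $[t',t]$ is straight, then also*

$$q_t\le\frac{p^\circ_{t'}}{p^-_{t'}}\,e^{-c_1(t-t')}+e^{-N}.\tag{9}$$

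*Proof.* A step multiplies norms by at most $C$. By A4, its two extreme multipliers have modulus at least $cN^{-4}$. By induction, $p_t^-\ge N^{-5(t-t')}p_{t'}^-$, and the total effect at time $t$ of the errors since $t'$ is at most $\exp(-N^2+CN^{3/2}\log N)\,p_t^-$. This gives (8), and also

$$p_t^\circ\le p_{t'}^\circ\exp\big(\sup\nolimits_Jg_{t',t}\big)+e^{-N}p_t^-.$$

Now (9) follows from (8) and Lemma 2(b). ∎

The logarithm of the ratio of the moduli of the two extreme terms in (6) is

$$d_t=2\log\frac{p_t(L)}{p_t(\mu)}-\psi(\beta_t).$$

Wherever (8) holds,

$$d_{t+1}=d_t-e_t+O(e^{-N}),\qquad e_t=\psi(\beta_t)+\psi(\beta_{t+1}).\tag{10}$$

On a monotone run in direction $\sigma=\pm1$, Lemma 2(a) then gives

$$\sigma d_t+2N\Psi(\beta_t)=\sigma d_{t'}+2N\Psi(\beta_{t'})+O(\log N).\tag{11}$$

For $t\ge1$, $e_t$ depends only on the edge $\{s_t,s_{t+1}\}$. The function $\psi$ is odd about $\bar\lambda$, has $\psi'\ge c$ on $(\mu,L)$, and is infinite at $\mu$ and $L$. So $e_t$ has the sign of $\beta_t+\beta_{t+1}-\mu-L$. We call the edge *upper* or *lower* according as this sign is positive or negative. Let $k_*$ be the site that separates the two kinds. With $\epsilon=(\log N)/N$, A4 gives

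$$|e_t|\ge cN^{-4},\qquad|\psi(\beta(k))|\le C(1+|k-k_*|)\,\epsilon.\tag{12}$$

Across one edge, $\Psi$ changes by $O(\epsilon)$.

Put $\sigma_t=v_{t+1}$ if $\mu<\beta_t<L$. Otherwise put $\sigma_t=\operatorname{sign}d_t$, with $\operatorname{sign}0=1$. We claim that

$$q_t\le N^{-6}\quad\Rightarrow\quad\sigma_td_t\ge-N^{-7}.\tag{13}$$

Only the case $\mu<\beta_t<L$ needs proof. The extreme terms in (6) then have opposite signs, and the larger has modulus at least $cN^{-4}(p_t^+)^2$. The rest of (6) is $O(N^{-12}(p_t^+)^2)$. So the larger term decides the sign whenever $|d_t|>N^{-7}$.

Let $t_0=\lfloor N^{2/3}\rfloor-1$. Let $t_1<t_2<\cdots$ be the times $t>t_0$ with $\sigma_t\ne\sigma_{t-1}$. For $j\ge1$ we call $[t_j,t_{j+1}]$ a *sweep*, and put $W_j=\Psi(\beta_{t_j})$.

**Lemma 4.** *All $t_j$ are finite, and $[0,t_1]$ is straight. Formula (8) holds for all $t$, and $q_t\le N^{-6}$ for $t\ge t_0$. For $j\ge1$:*

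1. *$q_{t_j}\le e^{-\sqrt N}$.*
2. *The edge crossed just before $t_j$ is lower if $\sigma_{t_j}=1$, and upper otherwise.*
3. *The counter is monotone on $[t_j,t_{j+1}]$, apart from at most $C$ steps at each end.*
4. *$W_j\le W+C_2\epsilon$ and $|W_{j+1}-W_j|\le C\epsilon$.*

*Proof.* *The initial interval.* Lemma 3 applies with $t'=0$. Let $t^*$ be the earlier of $t_1$ and the first exit of $\beta_t$ from $(\mu,L)$. From $t_0+1$ to $t^*$ the counter moves in direction $\sigma_{t_0}$, so $[0,t]$ is straight for $t\le t^*$. By (9),

$$q_t\le\kappa e^{\sqrt N-c_1t_0}+e^{-N}\le e^{-\sqrt N},\qquad t_0\le t\le t^*.$$

We have $d_{t_0+1}=o(N)$ and $\beta_{t_0+1}=b_0+o(1)$. So (11) and (13) give $\Psi(\beta_t)\le\Psi(b_0)+o(1)$ up to $t^*$. Since $\Psi(b_0)<W$, there is no exit. Hence $t^*=t_1\le CN$ and $W_1<W$.

*The start of a sweep.* Suppose that (8) and the bound on $q_t$ are established up to $t_j$, together with item 1 and $W_j\le W+C_2\epsilon$. Let $\sigma_{t_j}=1$; the other case is symmetric. By (13), $d_{t_j-1}\le N^{-7}$ and $d_{t_j}\ge-N^{-7}$. Then (10) and (12) give $e_{t_j-1}<0$, which is item 2. They also give $|d_{t_j}|\le2|e_{t_j-1}|$. With $n_j=1+|s_{t_j}-k_*|$, it follows that

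$$|d_{t_j}|+\log(p^+_{t_j}/p^-_{t_j})\le Cn_j\epsilon\le C'\log N.\tag{14}$$

In particular, Lemma 3 applies with $t'=t_j$.

*Its shape.* Now let $t^*$ be the earlier of $t_{j+1}$ and the first time after $t_j$ with $\beta_t>L$. By (7) and the definition of $\sigma_t$, the counter climbs from $t_j+1$ to $t^*$. So (11) gives

$$d_{t^*}=2N\big(W_j-\Psi(\beta_{t^*})\big)+O(\log N).\tag{15}$$

Suppose $t^*<t_{j+1}$. Then $\Psi(\beta_{t^*})\ge W$, and hence $0\le d_{t^*}\le(2C_2+C)\log N$. Put $k=s_{t^*}$. Until the sweep ends, the counter repeats the cycle

$$k,\ k+1,\ k,\ k-1,\ k-2,\ k-1.$$

Each of these steps lowers $d_t$ by at least $\log N$. At every visit to $k$ before $t_{j+1}$ we must have $d_t\ge0$. So the sweep ends within a bounded number of steps. This proves item 3.

*The other eigenvalues.* By (9) and (14), $q_t\le N^Ce^{-\sqrt N}+e^{-N}\le N^{-6}$ throughout the sweep. Therefore item 2 and (14) also hold at $t_{j+1}$. Thus $s_{t_j}\le k_*\le s_{t_{j+1}}$, and the sweep lasts at least $n_j/2$ steps. Using (9) again,

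$$q_{t_{j+1}}\le e^{-\sqrt N}e^{Cn_j\epsilon-c_1n_j/2}+e^{-N}\le e^{-\sqrt N}.$$

*The levels.* In both cases $d_{t^*}\ge-C\log N$ and $|s_{t^*}-s_{t_{j+1}}|\le2$. By (15), item 2 and the confinement of the counter, there is $C_3$, independent of $C_2$, such that

$$W_{j+1}\le W_j+C_3\epsilon,\qquad W_j\le\Psi(\mu)+C_3\epsilon,\qquad W_{j+1}\le\Psi(L)+C_3\epsilon.$$

Hence $W_{j+1}\le W+2C_3\epsilon$, and the choice $C_2=2C_3$ closes the induction. Finally $|d_{t^*}|\le C\log N$, so (15) gives $|W_{j+1}-W_j|\le C\epsilon$. ∎

**Lemma 5.** *There is $j_0\le CN$ such that $|W_j-W|\le C\epsilon$ for all $j\ge j_0$.*

*Proof.* Fix $j\ge1$ and let $\sigma_{t_j}=-1$; the other case is symmetric. Suppose $\beta_t\notin(\mu,L)$ for some $t\in[t_j-1,t_{j+2}]$. By item 3 of Lemma 4, one of $s_{t_j},s_{t_{j+1}},s_{t_{j+2}}$ is within $C$ sites of $s_t$. Item 4 then gives

$$W_{j+2}\ge W-C_4\epsilon.\tag{16}$$

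Otherwise $v_{t+1}=\sigma_t$ on that whole interval. The counter turns down at time $U'=t_j+1$, at the site $s_{t_j}+1$, and turns up at time $U=t_{j+1}+1$. Since $s_{U-1}\le k_*$, the last edge of the descent is lower. By (10), (12) and (13),

$$d_U\ge N^{-5},\qquad d_U\ge d_{U-1}.$$

Let $1\le i\le U-U'$, and suppose the ascent has continued until time $U+i$. It has recrossed the last $i$ edges of the descent, so

$$d_{U+i}=2d_U-d_{U-i}+O(Ne^{-N}).$$

For $i\ge2$, (13) gives $d_{U-i}\le N^{-7}$. For every such $i$, and also for $i=1$, we obtain $d_{U+i}>N^{-7}$, so that $\sigma_{U+i}=1$. By induction the ascent retraces the whole descent and goes on. Hence $s_{t_{j+2}}\ge s_{t_j}+2$.

So for each $j$, either (16) holds or the switching site moves outward by at least two. Among indices of one parity, the second case occurs at most $CN$ times in a row. It also preserves the inequality $W_j\ge W-C_4\epsilon$, because $\Psi$ increases outward. The upper bound on $W_j$ is item 4 of Lemma 4. ∎

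**Demonstration of Theorem 1.** The function $|\Psi'|$ is bounded below near $a_*$ and $b_*$. So for $j\ge j_0$, $\beta_{t_j}$ is alternately within $C\epsilon$ of $a_*$ and of $b_*$. By item 3 of Lemma 4 and Lemma 2(a),

$$t_{j+1}-t_j=N\big(S(b_*)-S(a_*)\big)+O(\log N),$$

$$g_{t_j,t_{j+1}}(\mu)=NG_{a_*,b_*}(\mu)+O(\log^2N)=-r(t_{j+1}-t_j)+O(\log^2N).$$

At most $Ct/N$ such sweeps are completed by time $t$.

Any part of a sweep, or of $[0,t_1]$, lasts $O(N)$ steps and changes $\log p_t(\mu)$ and $\log p_t(L)$ by $O(N)$. So the period before $t_{j_0}$ and the last incomplete sweep contribute $O(N^2)$ to the error.

Finally, $\log|x_t|=\log p_t(\mu)+O(N)$. For $t\ge t_1$ this follows from (14) and $q_t\le1$. For $t\le t_1$ it follows from A3 and $|x_t|\le C^t|x_0|$. This proves (5). ∎

## 3 Proof of the formulas for the exponent

By (4), $r$ is the mean of the decreasing function $F(z)=-\log(1-\mu/z)$ over $[a_*,b_*]$, with weight $m$. Moving either endpoint to the right lowers such a mean. Since $\Psi(a_*)=\Psi(b_*)$, the corresponding mean of $\psi$ is zero.

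**Demonstration of Theorem 2.** (a) We have

$$F=\log\frac{\kappa+e^{-\psi}}{\kappa-1},$$

which is strictly convex in $\psi$. Jensen's inequality gives $r>r_0$.

(b) Here $m=1$, so $\Psi(\mu)=\Psi(L)$ by symmetry. Integration over $[\mu,L]$ gives

$$r=\frac{\kappa\log\kappa}{\kappa-1}-\log(\kappa-1).$$

(c) Scale to $L=1$, and let $\mu\to0$. If $\nu>1$, then $r$ is at most the mean of $F$ over $[\mu,1/2]$. Splitting the integral at $2\mu$ bounds this by $O(\mu^\nu)+O(\mu)\int_0^1z^{\nu-2}dz=O(\mu)$.

If $\nu<1$, then

$$0\le\int_{a_*}^1\psi(z)m(z)\,dz\le\int_{a_*}^1\log\frac z{1-z}\,m(z)\,dz.$$

With lower limit $0$ the last integral would be negative, since $m$ decreases strictly and the logarithm is odd about $1/2$. So $a_*$ is bounded away from zero, and $r\le F(a_*)=O(\mu)$.

(d) Scale to $\ell=1$, so that $L\ge1$ and $\bar\lambda>1/2$. Put $h=(L-\mu)/2$. For $0<z<h$,

$$2\big(m(\bar\lambda+z)-m(\bar\lambda-z)\big)=\Big(\sqrt{\bar\lambda+z}-\sqrt{\bar\lambda-z}\Big)\Big(9-\frac1{\sqrt{\bar\lambda^2-z^2}}\Big).$$

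The first factor on the right lies between $z/\sqrt{\bar\lambda}$ and $\sqrt2\,z/\sqrt{\bar\lambda}$. For $z=hw$ we have $\bar\lambda^2-z^2\ge\bar\lambda^2(1-w^2)$. Also

$$\int_0^1w\log\frac{1+w}{1-w}\,dw=1,\qquad\int_0^1\frac w{\sqrt{1-w^2}}\log\frac{1+w}{1-w}\,dw=\pi.$$

Pairing points symmetric about $\bar\lambda$, we get

$$\Psi(L)-\Psi(\mu)\ge\frac{h^2}{2\sqrt{\bar\lambda}}\Big(9-\frac{\sqrt2\,\pi}{\bar\lambda}\Big)>0,$$

because $2\sqrt2\,\pi<9$. Hence $a_*=\mu$. Since $F(z)\ge\mu/z$,

$$r\ge\frac{\mu\int_\mu^Lm(z)z^{-1}dz}{\int_\mu^Lm(z)\,dz}\ge\frac{\mu(\mu^{-1/2}-L^{-1/2})}{(1+9L)(L^{1/2}-\mu^{1/2})}=\frac{\kappa^{-1/2}}{1+9L}\ge\frac{\kappa^{-1/2}}{10L}.\qquad∎$$

## 4 Proof of almost sure convergence and of the entrance time

From now on $N$ is fixed and large. Constants may depend on $N$, $H$ and the noise. For the profiles of Theorem 3,

$$\sum_k\gamma(k)^2<\infty,\qquad\liminf_{k\to\infty}k\gamma(k)\ge8/\mu.\tag{17}$$

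Let $\mathcal F_t$ be the past up to time $t$, and let $D=\mathrm E|\xi_1|^2$. When $\gamma(s_t)\le1/L$,

$$\mathrm E\big[|x_{t+1}|^2\mid\mathcal F_t\big]\le\big(1-\mu\gamma(s_t)\big)|x_t|^2+D\gamma(s_t)^2.\tag{18}$$

The theorems of [1] do not apply, because the longest steps are unstable. The next lemma handles those steps. Its induction on eigenvalues follows Raydan's proof for the Barzilai–Borwein method [13].

**Lemma 6.** *For all $K$ and $\varepsilon>0$ there are $T$ and $\delta>0$ with the following property. If $s_t\le K$ and $|\xi_{t+i}|\le\delta|x_t|$ for $1\le i\le T$, then $|x_{t+i}|\le\varepsilon|x_t|$ for some $0\le i\le T$.*

*Proof.* Suppose not. Take counterexamples with $T\to\infty$ and $\delta\to0$, divide by $|x_t|$, and pass to a diagonal subsequence. We obtain infinite sequences with

$$\hat s_0\le K,\qquad|\hat s_{i+1}-\hat s_i|\le1,\qquad\hat x_{i+1}=(I-\gamma(\hat s_i)H)\hat x_i,\qquad|\hat x_i|\ge\varepsilon.$$

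Since $\theta\ge0$, we have $\hat s_{i+2}=\hat s_{i+1}+1$ whenever $(H\hat x_{i+1})^\top H\hat x_i<0$.

Let $\lambda$ be the least eigenvalue for which $P_\lambda\hat x_i$ does not tend to zero. Let $k$ be the first site with $\beta(k)\ge2\lambda/3$. As $N$ is large, $\beta(k+1)\le3\lambda/4$.

Fix $\alpha>0$. For large $i$, the conditions $|P_\lambda\hat x_i|\ge\alpha$ and $\hat s_i\le k+1$ make the scalar product negative, because the smaller eigenvalues contribute $o(1)$. So $|P_\lambda\hat x_i|\ge\alpha$ implies $\hat s_{i+2}\ge\min\{\hat s_{i+1}+1,k\}$.

Put $Q=1+L\gamma(0)$. Suppose $i$ is large and $|P_\lambda\hat x_i|\ge\alpha Q^{k+1}$. This component was then at least $\alpha$ at the preceding $k+1$ times, so $\hat s_i\ge k$. The next step therefore multiplies its norm by at most $1-\lambda\gamma(\hat s_i)/3$. Since $\sum_i\gamma(\hat s_i)\ge\sum_i\gamma(K+i)=\infty$, we get $\limsup|P_\lambda\hat x_i|\le\alpha Q^{k+2}$. As $\alpha$ is arbitrary, this contradicts the choice of $\lambda$. ∎

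**Lemma 7.** *There is $R_0$ such that, for $R\ge R_0$, every finite stopping time $t'$ and every $k\ge1$,*

$$\mathrm P\big(|x_t|>R\text{ for all }t'\le t\le t'+k\mid\mathcal F_{t'}\big)\le C(s_{t'})\,|x_{t'}|^2k^{-3}.$$

*Proof.* Choose $K$ with $\gamma(K)\le1/L$, and take $T,\delta$ from Lemma 6 with $\varepsilon=1/2$. We divide the time after $t'$ into stages. Consider a stage that starts at time $t$ with $|x_t|>R_0$, where $R_0$ is large.

If $s_t>K$, the stage is a single step. By (18), it multiplies the conditional mean of $|x|^2$ by at most $1-\mu\gamma(s_t)/2$.

If $s_t\le K$, the stage lasts until the norm is halved, but at most $T$ steps. The final norm is always at most $C(|x_t|+\sum_{i\le T}|\xi_{t+i}|)$. So its conditional mean square is at most

$$\tfrac14|x_t|^2+C|x_t|^2\,\mathrm P\big(\max\nolimits_{i\le T}|\xi_i|>\delta R_0\big)+C\le\tfrac12|x_t|^2.$$

Stage $j$ starts with $s\le K'+j$, where $K'=\max\{s_{t'},K+T\}$. In either case its factor is at most $1-\mu\gamma(K'+j)/2$. By (17), the product of the first $j$ factors is at most $C(s_{t'})j^{-3}$. Each stage has at most $T$ steps, so Markov's inequality finishes the proof. ∎

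The variables $\zeta_t$ in the next proof come from Lemma 6 of [1].

**Lemma 8.** *There is $K_1$ such that, from any state with $|x_t|\le R_0$ and $s_t\ge K_1$, the iterates converge to zero with conditional probability at least $1/2$.*

*Proof.* Shift the starting time to $0$, so that $s_1\ge s_0-1$. By A5 there is $\omega>0$ such that

$$\zeta_t=\inf_{|a|,|b|\le L\omega}u\big(-(\xi_t+a)^\top(\xi_{t-1}+b)\big),\qquad t\ge2,$$

has mean $\bar\zeta>0$. With $I_t=\mathbb I(|x_t|>\omega)$,

$$s_t\ge(1-\alpha_t)s_{t-1}+\zeta_t,\qquad\alpha_t=\frac{2(I_{t-1}+I_{t-2})}{s_{t-1}}.\tag{19}$$

Let $\chi$ be the first time with $s_t<c_0(s_0+t)$, where $c_0\in(0,1/2]$ is chosen below. If $s_0$ is large in terms of $c_0$, then (17) and (18) give

$$\mu\,\mathrm E\sum_{t<\chi}\gamma(s_t)|x_t|^2\le R_0^2+1.$$

Also $\mu\gamma(s)\ge1/s$ for large $s$. So $\sum_{2\le t\le\chi}\alpha_t\le A$ with probability at least $3/4$, for a constant $A$ that does not depend on $c_0$. Moreover $\alpha_t\le1/2$ for $t\le\chi$.

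On this event, for $t\le\chi$, the products $\prod_{i=j+1}^t(1-\alpha_i)$ increase with $j$ and lie in $[e^{-2A},1]$. Iterating (19) and summing by parts gives

$$s_t\ge e^{-2A}\bar\zeta\,(s_0+t-2)-2\max_{j\le t}\Big|\sum_{i=2}^j(\zeta_i-\bar\zeta)\Big|.$$

The maximum is $o(t)$ almost surely, by the strong law applied separately to even and odd indices. Take $c_0=e^{-2A}\bar\zeta/2$. For large $s_0$, with probability at least $3/4$, the right side is at least $c_0(s_0+t)$ for all $t$. Hence $\mathrm P(\chi=\infty)\ge1/2$.

On $\{\chi=\infty\}$ we have $\sum\gamma(s_t)^2<\infty$ and $\sum\gamma(s_t)=\infty$. Theorem 4, applied to (18) stopped at $\chi$, gives $x_t\to0$ there. ∎

**Demonstration of Theorem 3.** (a) By Lemma 7, almost surely $|x_t|\le R_0$ infinitely often. By Theorem 5, it suffices to bound the conditional probability of convergence at these times below by a positive constant. Lemma 8 does so when $s_t\ge K_1$. Suppose then that $s_t<K_1$.

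Choose $\varepsilon_1>0$ so small that the following holds. If the iterate and the next $K_1+1$ errors have norm at most $\varepsilon_1$, then the next $K_1+1$ measurements have norm at most $\sqrt\theta$, and the iterates stay in the ball of radius $R_0$. The counter then rises $K_1$ times in a row, and Lemma 8 applies.

Take $T$ and $\delta\le1$ from Lemma 6, with $K=K_1$ and $\varepsilon=\varepsilon_1/R_0$. If the next $T$ errors are at most $\delta\varepsilon_1$, then $|x|\le\varepsilon_1$ within $T$ steps. So a state covered by Lemma 8 is reached with probability at least $\mathrm P(|\xi_1|\le\delta\varepsilon_1)^{T+K_1+1}>0$.

(b) Let $\Lambda=\log|x_0|$. Let $\rho=C(\log^2N)/N$ be the coefficient of $t$ on the right of (5). We may assume $\rho<r/2$. Let $\tau'$ be the first time with $|x_t|\le2e^{N^2}\Lambda$.

By Chebyshev's inequality, with probability tending to one, $|\xi_t|\le\Lambda$ for all $t\le\Lambda^{3/2}$. On this event Theorem 1 applies up to time $\min\{\tau',\lfloor\Lambda^{3/2}\rfloor\}$. It gives

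$$\frac{1-o(1)}{r+\rho}\le\frac{\tau'}\Lambda\le\frac{1+o(1)}{r-\rho}.$$

On the same event, (7) bounds $s_{\tau'}$ independently of $x_0$. For large $\Lambda$ we have $\tau_R\ge\tau'$, and Lemma 7 gives

$$\mathrm P\big(\tau_R-\tau'>\Lambda^{3/4}\big)\le o(1)+C\Lambda^{2-9/4}\to0.$$

This proves (b). ∎

## 5 Some standard results

**Theorem 4** (Robbins and Siegmund [14]). *Let $V_t,A_t,B_t$ be nonnegative and adapted, with $\mathrm E[V_{t+1}\mid\mathcal F_t]\le V_t-A_t+B_t$. Almost surely on $\{\sum B_t<\infty\}$, $V_t$ converges to a finite limit and $\sum A_t<\infty$.*

**Theorem 5** (Lévy; see [15], Chapter 14). *If $A\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathrm P(A\mid\mathcal F_t)\to\mathbb I(A)$ almost surely.*

## Bibliography

[1] P. Cruz. Almost sure convergence and asymptotical normality of a generalization of Kesten's stochastic approximation algorithm for multidimensional case. arXiv:1105.5231.

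[2] H. Kesten. Accelerated stochastic approximation. *Ann. Math. Statist.* 29 (1958), 41–59.

[3] B. Delyon and A. Juditsky. Accelerated stochastic approximation. *SIAM J. Optim.* 3 (1993), 868–881.

[4] A. Plakhov and P. Cruz. A stochastic approximation algorithm with step size adaptation. *J. Math. Sci.* 120 (2004), 964–973.

[5] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[6] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32 (1953), 243–255.

[7] L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.* 50 (2011), 597–617.

[8] J. Altschuler and P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[9] Y.-C. Chu, W. Gao, Y. Ye and M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229.

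[10] Y. Wang, L. Ballotta, R. Carli, X. Cao and L. Schenato. Pursuing optimal stepsize in adaptive gradient-based quadratic optimization. arXiv:2608.03546.

[11] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11 (1959), 1–16.

[12] A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

[13] M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* 13 (1993), 321–326.

[14] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[15] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.
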